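# A Short Proof for Theory-Generating Abduction from Finite Good Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirata gave an algorithm that constructs a weakly reducing program with dotted pairs and concatenations from finitely many good examples. It reads each argument from one end or the other, generalizes the examples, and selects a recursive generalization with the fewest variables. We give a short, self-contained proof of its correctness. Substituting the empty list for the list variables shows that the intended reading has the fewest variables. Substituting one-letter lists is the key to showing that ties are harmless. The proof keeps the original bounds on the examples and needs only two letters. Read literally, the original statement has two kinds of counterexample. One is removed by adding a line to the algorithm, and no algorithm can avoid the other. Our theorem determines the relation constructed for every program of the class.

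## 1 Introduction

For Peirce [Pei65], abduction is the step from a surprising fact to a hypothesis that would account for it. Hirata [Hir95] studied the case where the hypothesis is a recursive logic program and the facts are *good examples*, namely ground atoms whose refutations have a prescribed length. His main result, Theorem 3 of [Hir95], says that the algorithm $FIN\_CST\_\mathcal{WR}_{\{d,c\}}$ correctly constructs each program of a class $\mathcal{WR}_{\{d,c\}}$ from finitely many good examples. These programs extend lists at either end, and the examples do not reveal which end was used. His Theorem 2 treats the subclass $\mathcal{WR}_{\{d\}}$, in which lists grow only at the front.

Learning from good examples was studied by Freivalds *et al.* [FKW93] for recursive functions and by Ling [Lin91] for logic programs. Summers [Sum77], and later Kitzelmann and Schmid [KS06], recovered recursive programs from finite unfoldings. The closest work is [Hir95] itself. The classes, the algorithms, and the plan of recovering an unfolded atom by generalization all come from there. Comparing patterns by substituting short words over two letters is a device familiar from Angluin [Ang80]. We know of no other proof of Hirata's theorem, although we have not been able to consult his later article [Hir97].

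The argument of [Hir95] passes through eight lemmas, two theorems and two corollaries, and repeatedly distinguishes the possible forms of terms. We use none of these results. We treat terms as words and prove four short lemmas. The main simplification is that we do not compare the models of arbitrary candidates, as Lemma 8 of [Hir95] does. That lemma is in fact false (Example 4). Instead, we map the variables of every candidate *onto* those of the target. For a candidate with the fewest variables this map is a bijection, and we deduce that the candidate is the target with some independent lists read backwards.

We call an output *correct* if it defines the same relation on lists as the target. Syntactic identity cannot be required, since the two programs for reversal have the same good examples. Two corrections to the original statement are necessary.

1. A rule may insert one of its own arguments into a list. The printed algorithm can fail on such a rule (Example 3), and we add one line to handle it. For all other rules our proof also applies to the printed algorithm.
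2. A list variable of the fact may be extended at the front in one argument and at the back in another. The program then has the same good examples as the program with $nil$ in place of that variable, so no algorithm can distinguish the two (Example 1). We prove that the relation of the latter program is constructed.

Sections 2 and 3 fix the notation and the programs. Section 4 computes the generalizations and settles $\mathcal{WR}_{\{d\}}$. Section 5 describes harmless changes of direction, and Section 6 proves the main theorem.

## 2 Preliminary

Terms have one of two sorts, *element* and *list*. The element constants, called *letters*, form a finite set $\Sigma$ with $|\Sigma|\ge 2$. Lists are built from $nil$ by two *constructors* $d,c:\textit{element}\times\textit{list}\to\textit{list}$. The term $d(x,t)$ denotes the list $t$ with $x$ added at the front, and $c(x,t)$ denotes $t$ with $x$ added at the back. All expressions are well sorted, and unification is syntactic. We write $\equiv$ for equality up to renaming of variables.

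For a term that does not contain both constructors, its *word* is the sequence of its letters and variables from left to right. Thus $c(x,c(y,Z))$ has the word $xyZ$, and $nil$ has the empty word. The *words* of an atom are those of its arguments. The reverse of a word $w$ is written $w^R$. A ground list term with word $w$ denotes the list $w$ if it is built with $d$, and $w^R$ if it is built with $c$.

An *orientation* is a tuple $o\in\{d,c\}^n$. For an $n$-ary ground atom $\alpha$, let $\alpha^o$ be the atom that denotes the same elements and lists, with its $i$-th argument written using only the constructor $o_i$. Put $dot(\alpha)=\alpha^{(d,\dots,d)}$. Both operations extend to sets of atoms.

We use the standard construction of the *least general generalization* [Plo70, Rey70]; see [CK23] for a survey. Let $S$ be a finite nonempty set of ground atoms with the same predicate symbol. The *column* at a position is the family of subterms that the members of $S$ have there. The atom $lgg(S)$ is built from the root downwards. If all terms of a column have the same outermost symbol, that symbol is kept and its arguments are processed. Otherwise a variable is placed there. **Two such positions receive the same variable exactly when their columns are equal.**

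## 3 Weakly Reducing Programs and Good Examples

**Definition 1** The class $\mathcal{WR}_{\{d,c\}}$ consists of the programs

$$P=\{\ p(t_1,\dots,t_n)\leftarrow p(X_1,\dots,X_n),\quad p(s_1,\dots,s_n)\ \}$$

with distinct variables $X_1,\dots,X_n$, in which each argument $i$ is of one of two kinds.

1. *Static*: $t_i=X_i$, and $s_i$ is $nil$ or a variable.
2. *Moving*: $t_i=f_i(W_i,X_i)$ with $f_i\in\{d,c\}$, and $s_i$ is $nil$, $Z_i$, $f_i(Y_i,nil)$ or $f_i(Y_i,Z_i)$.

At least one argument is moving. The variables $W_i,Y_i,Z_i$ may be shared between arguments. If $W_i$ is one of the $X_j$, we call it a *parameter*. The subclass $\mathcal{WR}_{\{d\}}$ consists of the programs without $c$.

Let $\beta_0(P)$ be the fact of $P$. Obtain $\beta_{m+1}(P)$ from the head of the rule by substituting the arguments of $\beta_m(P)$ for $X_1,\dots,X_n$ and new variables for the others. By induction, a static argument of $\beta_m(P)$ is $s_i$, and a moving argument is built with $f_i$ and has the word

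$$W_i^{(m)}\cdots W_i^{(1)}\,\mathrm{word}(s_i).\tag{1}$$

Here $W_i^{(r)}$ is the new copy of $W_i$ made at step $r$, unless $W_i$ is a parameter $X_j$. In that case argument $j$ has the sort *element* and is therefore static, so every $W_i^{(r)}$ is the variable $s_j$.

An SLD-refutation of length $m+1$ uses the rule $m$ times and then the fact. So a ground atom has such a refutation exactly when it is an instance of $\beta_m(P)$. Put

$$L_m(P)=\{dot(\delta)\mid \delta\text{ is a ground instance of }\beta_m(P)\}.$$

If $M_P$ is the least Herbrand model, the relation defined by $P$ is $dot(M_P)=\bigcup_{m\ge0}L_m(P)$.

**Definition 2** Let $k\in\{1,2\}$. A *good example of depth $k$* is a ground atom $\alpha$ without $c$ such that some $\alpha^o$ is an instance of $\beta_k(P)$. A *$k$-sample* is a finite set of good examples of depth $k$ that contains all those with at most $k+2$ letters in each argument.

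The inputs in [Hir95] are the smallest 1-sample over three letters for $\mathcal{WR}_{\{d\}}$, and the smallest 2-sample over four letters for $\mathcal{WR}_{\{d,c\}}$. The bounds $|t_i|\le4$ and $|t_i|\le5$ given there count $nil$ as well as the letters.

A list variable of the fact *clashes* if it occurs in two moving arguments with different $f_i$. For $k\geq 1$ it lies below both constructors in $\beta_k(P)$, so it must be $nil$ in any instance of the form $\alpha^o$. Let $P^\circ$ be $P$ with all clashing variables replaced by $nil$. Then $P^\circ$ belongs to the class, has no clash, and has the same good examples as $P$.

**Example 1** Consider the rule $p(d(W,X_1),c(W,X_2))\leftarrow p(X_1,X_2)$. With the fact $p(nil,nil)$ it defines reversal. With the fact $p(Z,Z)$ it has the same good examples, but also relates the list $12$ to itself. No algorithm is correct for both programs.

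Admitting all of $L_2(P)$ as examples would not remove the obstacle. Take the same rule with the fact $p(d(Y,Z),c(Y,Z))$, and form a second program by exchanging $d$ and $c$ throughout. Within the bound of four letters, both sets $L_2$ consist of the pairs $(u,u^R)$ with $|u|\in\{3,4\}$. Yet only the first program relates $123$ to $231$.

## 4 Theory-Generating Abduction for $\mathcal{WR}_{\{d\}}$

Figure 1 gives Hirata's two procedures for reading a program off an atom, one for each $k\in\{1,2\}$. Step 2 is our addition.

> **Algorithm** $PROPOSE_k(\gamma)$
>
> 1. Take new variables $X_1,\dots,X_n$. If the $i$-th argument of $\gamma$ has the form $f(W,\cdot)$, put $t_i=f(W,X_i)$. Otherwise put $t_i=X_i$.
> 2. Whenever such a $W$ is itself an argument of $\gamma$, replace it in the $t_i$ by $X_j$, where $j$ is the first such argument.
> 3. Form the rule $p(t_1,\dots,t_n)\leftarrow p(X_1,\dots,X_n)$.
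> 4. Starting from $\gamma$, repeat $k$ times: match the head to the current atom and pass to the corresponding instance of the body. Fail if a match fails.
> 5. Output the rule, with the last atom as the fact.

Figure 1: Algorithm $PROPOSE_k$

**Lemma 1** Let $P\in\mathcal{WR}_{\{d,c\}}$. On a variant of $\beta_k(P)$, the algorithm $PROPOSE_k$ returns a program $Q$ with $\beta_m(Q)\equiv\beta_m(P)$ for all $m$. If $P$ has no parameter, Step 2 does nothing and $Q\equiv P$.

**Proof** By (1), Step 1 finds the moving arguments, their constructors and the variables $W_i^{(k)}$. Such a variable is itself an argument exactly when $W_i$ is a parameter. So Step 3 gives the rule of $P$ up to renaming, except that a parameter $X_j$ may be replaced by some $X_{j'}$ with $s_{j'}=s_j$. This replacement does not affect (1). Step 4 therefore undoes the $k$ unfoldings and returns the fact. □

From now on, unless stated otherwise, $P$ has no clash. We can then fix an orientation $e$ such that $e_i=f_i$ for moving $i$, and $e_i=e_j$ whenever $s_i$ and $s_j$ share a list variable.

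Put $\beta=\beta_k(P)$, and write its $i$-th word as $w_i=a_iz_i$. Here $a_i$ consists of at most $k+1$ element variables, and $z_i$ is a list variable or is empty. We call $i$ *open* in the first case and *closed* in the second. For a set $F$ of moving arguments, put

$$(u_i,\ v_i)=\begin{cases}(w_i^R,\ a_i^Rz_i)&\text{if }i\in F,\\ (w_i,\ w_i)&\text{if }i\notin F.\end{cases}\tag{2}$$

An *assignment* $\theta$ gives a letter to each element variable of $\beta$ and a word over $\Sigma$ to each list variable. Writing those words with the constructors prescribed by $e$ gives an instance $\delta_\theta$ of $\beta$, with orientation $e$ and words $w_i\theta$. Every ground instance of $\beta$ denotes the same tuple as some $\delta_\theta$. So the good examples are exactly the atoms $dot(\delta_\theta)$, and the single orientation $e$ serves for all of them.

Call $\theta$ *short* if it gives each list variable at most one letter. Let $G$ be a $k$-sample, let $o$ be any orientation, and take

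$$F=F(o)=\{i\mid i\text{ is moving and }o_i\ne e_i\}.$$

Changing the constructor reverses a word, and a static argument has at most one letter under a short assignment. Hence:

$$\text{for each short }\theta,\text{ the set }G^o\text{ contains an atom with the words }u_i\theta.\tag{3}$$

**Lemma 2** The $i$-th argument of $\gamma=lgg(G^o)$ uses only the constructor $o_i$. There is a sort-preserving map $\pi$ from the variables of $\gamma$ onto those of $\beta$ that takes the $i$-th word of $\gamma$ to $v_i$ for every $i$. If $o=e$, then $\gamma\equiv\beta$.

**Proof** In each member of $G^o$, argument $i$ uses only $o_i$ and has at least $|a_i|$ letters, with equality if $i$ is closed. By (3), the letter at each of the first $|a_i|$ places varies over $G^o$. If $i$ is open, the remainder is $nil$ in some members and not in others. So the $i$-th word of $\gamma$ consists of $|a_i|$ element variables, followed by a list variable exactly when $i$ is open.

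Define $\pi$ by matching this word with $v_i$ place by place. To see that $\pi$ is well defined, take two positions with equal columns, and let $x,y$ be the variables of $\beta$ matched with them.

- Suppose they are element positions. For each $\theta$ that makes all list variables empty, we have $u_i\theta=v_i\theta$ for all $i$, so the positions hold $x\theta$ and $y\theta$. These always agree and $|\Sigma|\ge2$, so $x=y$.
- Suppose they are list positions. They hold lists of lengths $|x\theta|$ and $|y\theta|$. These agree for every short $\theta$, so again $x=y$.

The map is onto because $v_i$ and $w_i$ contain the same variables. If $o=e$, then $v_i=w_i$ and all members of $G^o$ are instances of $\beta$. Positions with the same variable in $\beta$ then have equal columns, so $\pi$ is a renaming. □

**Theorem 1** Let $G$ be a 1-sample for $P\in\mathcal{WR}_{\{d\}}$. Then $PROPOSE_1(lgg(G))$ has the same least Herbrand model as $P$. If $P$ has no parameter, the output is a variant of $P$, with or without Step 2.

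**Proof** Apply Lemma 2 with $o=e=(d,\dots,d)$, and then Lemma 1. □

## 5 Exchanging Dotted Pairs and Concatenations

For the rest of the paper $k=2$. For a set $F$ of moving arguments, let $P^F$ be $P$ with $d$ and $c$ exchanged in $t_i$ and $s_i$ for each $i\in F$. The atoms $\beta_m(P^F)$ and $\beta_m(P)$ have the same words.

**Definition 3** The set $F$ is *reversible* if each $i\in F$ satisfies one of the following conditions.

- (A) The word $w_i$ is a power of one element variable.
- (B) The word $w_i$ has no repeated variable. Moreover, if $w_j$ shares a variable with $w_i$, then $j\in F$ and $w_j=w_i$.

In case (B), the set $\{j\mid w_j=w_i\}$ is called a *block*.

**Lemma 3** Let $F$ be reversible. Then $L_m(P^F)=L_m(P)$ for all $m$, and a renaming of variables takes $(v_1,\dots,v_n)$ to $(w_1,\dots,w_n)$.

**Proof** By (1), in every $\beta_m(P)$ the word of an argument of type (A) is a power of one element variable. Its constructor therefore does not affect the list it denotes.

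Again by (1), in every $\beta_m(P)$ the arguments of a block have a common word, whose variables are distinct and occur in no other argument. If the block is open, its arguments also have a common constructor, since $P$ has no clash. So, independently of all other arguments, the block holds one list $u$ in its $d$-arguments and $u^R$ in its $c$-arguments, and only the length of $u$ is restricted. Exchanging the constructors amounts to replacing $u$ by $u^R$. This proves the first claim.

For the second, permute the element variables of each block so as to reverse its word $a_i$. No other argument is affected, and outside the blocks $v_i=w_i$ already holds. □

## 6 Theory-Generating Abduction for $\mathcal{WR}_{\{d,c\}}$

Figure 2 states Hirata's main algorithm. Steps 2 and 3 are his *recursion_check* and *variable_check*.

> **Algorithm** $FIN\_CST\_\mathcal{WR}_{\{d,c\}}(G)$
>
> 1. For each orientation $o$, compute $\gamma_o=lgg(G^o)$ and $Q_o=PROPOSE_2(\gamma_o)$.
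> 2. *Accept* $o$ if $Q_o$ is defined and $\beta_2(Q_o)\equiv\gamma_o$.
> 3. Among the accepted $o$, select any one for which $\gamma_o$ has the fewest variables. Output $Q_o$.

Figure 2: Algorithm $FIN\_CST\_\mathcal{WR}_{\{d,c\}}$

By Lemma 2, each argument of $\gamma_o$ that has a constructor has two or three places for elements. Removing the first two leaves a term allowed by Definition 1, so $Q_o$ belongs to the class whenever it is defined.

The words of $\beta_2(Q)$, for any $Q$ in the class, have the following property.

> $(*)$ If a word begins with $xy$, where $x\ne y$, then each word containing $x$ or $y$ begins with $xy$ and contains neither of them again.

Indeed, by (1), $x$ and $y$ must be the two new copies of a variable $W_i$ that is not a parameter. Thus $(*)$ holds for $\beta$, and for $\gamma_o$ whenever $o$ is accepted.

**Lemma 4** If $o$ is accepted and the map $\pi$ of Lemma 2 is a bijection, then $F=F(o)$ is reversible.

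**Proof** Rename by $\pi$, so that $\gamma_o$ has the words $v_i$.

*Open arguments.* Apply (3) to the assignments $\theta$ that give every variable exactly one letter. The position of the $r$-th variable of $v_i$ then holds just the $r$-th letter of $u_i\theta$. Positions with the same variable in $\gamma_o$ have equal columns. Since $|\Sigma|\ge2$, the corresponding places in $u_1,\dots,u_n$ must also carry the same variable. Hence there is a map $\sigma$ from variables to variables, not necessarily preserving sorts, such that

$$\sigma(v_i)=u_i\qquad(1\le i\le n).$$

If $j$ is closed or $j\notin F$, then $u_j=v_j$, so $\sigma$ fixes every variable of $w_j$. If $i\in F$ is open, say $w_i=x_1\cdots x_rZ$, then $\sigma(x_r\cdots x_1Z)=Zx_r\cdots x_1$. That is,

$$Z\mapsto x_1\mapsto x_2\mapsto\cdots\mapsto x_r\mapsto Z.$$

No $x_l$ equals $Z$. So $w_i$ runs exactly once through a nontrivial cycle of $\sigma$, and ends at the only list variable of that cycle. Any $w_j$ meeting this cycle contains a variable that is not fixed, so $j$ is open and in $F$. Then $w_j$ runs through the same cycle and ends at the same variable, which gives $w_j=w_i$. Thus (B) holds for $i$.

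*Closed arguments.* Let $i\in F$ be closed, and suppose that (A) fails. The word $w_i$ has length 2 or 3, so either $w_i$ or $v_i=w_i^R$ begins with two different variables. By $(*)$, $w_i$ has no repeated variable. Let $y$ be its second variable. The initial pairs of $w_i$ and of $v_i$ both contain $y$, and together they cover $w_i$.

Suppose that $w_j$, and hence $v_j$, shares a variable with $w_i$. By $(*)$ for $\beta$ or for $\gamma_o$, these words contain $y$. By $(*)$ for both atoms, $w_j$ begins with the initial pair of $w_i$, and $v_j$ begins with the initial pair of $v_i$. These pairs differ, so $v_j\ne w_j$ and $j\in F$.

By the first part, an open argument in $F$ shares variables only with open arguments. So $j$ is closed and $v_j=w_j^R$. Thus $w_j$ has the same first two and the same last two variables as $w_i$. Both pairs contain $y$, which occurs only once in $w_j$, so $w_j=w_i$. Thus (B) holds for $i$. □

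**Theorem 2** Let $P$ be any program in $\mathcal{WR}_{\{d,c\}}$, and let $G$ be a 2-sample for $P$. Then $FIN\_CST\_\mathcal{WR}_{\{d,c\}}(G)$ accepts some orientation, and every possible output $Q$ satisfies

$$L_m(Q)=L_m(P^\circ)\qquad\text{for all }m\ge0.$$

In particular, $dot(M_Q)=dot(M_P)$ if $P$ has no clash. If $P$ has no parameter, all this also holds without Step 2 of $PROPOSE_2$.

**Proof** Since $P$ and $P^\circ$ have the same good examples, we may assume $P=P^\circ$. By Lemmas 2 and 1, $\gamma_e\equiv\beta$ and $e$ is accepted. So the selected $\gamma_o$ has at most as many variables as $\beta$, and the surjection $\pi$ of Lemma 2 is a bijection.

By Lemma 4, $F=F(o)$ is reversible. Up to renaming, $\gamma_o$ has the words $v_i$ and the constructors of $P^F$, so $\gamma_o\equiv\beta_2(P^F)$ by Lemma 3. Lemmas 1 and 3 now give

$$L_m(Q)=L_m(P^F)=L_m(P).$$

Step 2 of $PROPOSE_2$ was needed only in applying Lemma 1 to $P$ and $P^F$. If $P$ has no parameter, it does nothing in either application. □

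**Example 2** For the reversal program of Example 1, $e=(d,c)$ and $\beta$ has the words $(xy,xy)$. The orientations $(d,d)$ and $(c,c)$ give $(xy,yx)$ and $(yx,xy)$, which violate $(*)$. The orientation $(c,d)$ gives $(yx,yx)$ and ties with $e$. Here $F=\{1,2\}$ is one block, and $P^F$ is the other program for reversal.

**Example 3** Step 2 of $PROPOSE_2$ is needed for parameters, which [Hir95] admits in the proof of its Lemma 3. Take the rule $p(X_1,d(X_1,X_2))\leftarrow p(X_1,X_2)$ with the fact $p(Y,nil)$. Each $\gamma_o$ has the words $(Y,YY)$. Without Step 2, each $\beta_2(Q_o)$ has three variables, so no orientation is accepted.

**Example 4** Lemma 8 of [Hir95] asserts that, of two accepted candidates, the one with no more variables defines a subrelation of the other. Take

$$P=\{\,p(d(W,X_1),d(W,X_2))\leftarrow p(X_1,X_2),\quad p(d(Y,Z),d(Y',Z))\,\}$$

with its smallest 2-sample, in which $Z$ has at most one letter. Then $\gamma_{(d,d)}$ has the words $(xyYZ,\ xyY'Z)$, with five variables. The atom $\gamma_{(c,c)}$ has the words $(ABCT,\ A'B'CT)$, with six. Both orientations are accepted, and the second yields

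$$\{\,p(c(A,X_1),c(A',X_2))\leftarrow p(X_1,X_2),\quad p(c(C,T),c(C,T))\,\}.$$

This program relates only lists with the same first letter, whereas $P$ relates the one-letter lists $1$ and $2$. So the asserted inclusion fails.

## 7 Conclusion

We have proved Hirata's two finite construction theorems from the word formula (1) and the column description of $lgg$. The intended orientation minimizes the number of variables, and every accepted orientation that ties with it differs from it on a reversible set. Parameters cost one additional line in the algorithm. Clashing variables are read as $nil$, which the good examples make unavoidable.

The proof works over any finite alphabet with at least two letters, and further good examples may be added to the input. The argument for closed arguments uses the fact that their words have length at most three, so extending it to longer facts would require further work.

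## References

[Ang80] Angluin, D.: *Finding patterns common to a set of strings*, Journal of Computer and System Sciences **21**, 46–62, 1980.

[CK23] Cerna, D. M. and Kutsia, T.: *Anti-unification and generalization: a survey*, Proceedings of IJCAI 2023; arXiv:2302.00277.

[FKW93] Freivalds, R., Kinber, E. B. and Wiehagen, R.: *On the power of inductive inference from good examples*, Theoretical Computer Science **110**, 131–144, 1993.

[Hir95] Hirata, K.: *Theory-generating abduction from finite good examples*, Technical Report RIFIS-TR-CS-109, Kyushu University, 1995.

[Hir97] Hirata, K.: *Constructing simply recursive programs from a finite set of good examples*, Information Processing Letters, 1997 (cited from memory).

[KS06] Kitzelmann, E. and Schmid, U.: *Inductive synthesis of functional programs: an explanation based generalization approach*, Journal of Machine Learning Research **7**, 429–454, 2006.

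[Lin91] Ling, C. X.: *Inductive learning from good examples*, Proceedings of IJCAI 1991, 751–756.

[Pei65] Peirce, C. S.: *Collected papers of Charles Sanders Peirce*, Hartshorne, C. and Weiss, P. (eds.), The Belknap Press, 1965.

[Plo70] Plotkin, G. D.: *A note on inductive generalization*, Machine Intelligence **5**, 153–163, 1970.

[Rey70] Reynolds, J. C.: *Transformational systems and the algebraic structure of atomic formulas*, Machine Intelligence **5**, 135–151, 1970.

[Sum77] Summers, P. D.: *A methodology for LISP program construction from examples*, Journal of the ACM **24**, 161–175, 1977.
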